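# Minimax time for optimization over the boundary layer manifold of hybrid plants with a rotating reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular perturbation theory certifies jump-driven controllers that let the plant approach its boundary layer manifold before they jump. We ask how much time can be saved by not waiting. The task is to locate, within $\delta$, the minimizer of a strongly convex steady-state cost with condition number at most $\kappa$, from noise-free sampled cost measurements. The plant is unknown, smooth and contracting, and its fast states include a phase that advances by $\alpha$ turns per sample. Controllers are deterministic, and time is measured in the worst case over plants. First, for almost every $\alpha$ and all but countably many $\kappa$, the optimal number of samples is $(\frac{\gamma}{2\lambda}+o(1))\ln^2(1/\delta)$, where $\lambda$ is the contraction rate and $\gamma$ is the query complexity rate of the static problem. Waiting attains this constant. Second, for every irrational $\alpha$, no controller converges exponentially, uniformly over the plants. Finally, the optimal time has order $\ln^2(1/\delta)$ if and only if $\operatorname{dist}(q\alpha,\mathbb Z)\ge e^{-C\sqrt q}$ for some $C$ and all integers $q\ge1$.

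## 1. Introduction

An optimization algorithm connected to a dynamical plant observes transients along with the steady-state cost. The usual remedy is to hold each input until the transient is negligible. This is the basis of sampled-data extremum seeking [2], [3].

Krilašević and Grammatico [1] turn this remedy into a singular perturbation theory for hybrid systems. In contrast to [4], [5], their reduced system jumps only from the boundary layer manifold. Their boundary layer may itself be hybrid, and it may contain unbounded states such as reference angles. They obtain practical stability when almost all slow jumps are far enough apart. In their application, a zeroth-order controller steers unicycles whose inner loops contain both a sampling timer and a uniformly rotating reference. Their conditions are sufficient, so a controller that jumps away from the manifold and compensates for the transients might be much faster.

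Several results point that way. Identifying the dynamics in order to avoid waiting goes back at least to [6]. For smooth time-invariant plants with a $C^4$ cost, the scheme in [7] converges locally at an exponential rate. In [8], a model-free controller updates at every sample. For linear singularly perturbed hybrid systems, short dwell times can suffice [9].

The closest lower bounds that we know concern static oracles. They include the classical theory [10], recent bounds for exact function values [11], [12], [13], and a model in which accuracy improves with the budget spent at a point [14]. They do not settle our question, because the measurement errors of a plant come from one smooth dynamical system, which the controller can try to learn.

*Contribution*: We consider contracting plants with a timer and a rotating phase, a strongly convex cost, and all deterministic controllers that use the sampled cost (Assumptions 1 and 2, Definition 1).

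- We prove a lower bound on the worst-case time. For almost every rotation number and all but countably many condition numbers, it matches the time of a waiting controller, **including the leading constant** (Corollary 1). On this class, the architecture of [1] cannot be improved to leading order.
- We show that every irrational rotation number rules out uniform exponential convergence. One weakly coupled linear sensor mode suffices for this (Section 3).
- We find the exact arithmetic condition under which waiting has the optimal order. When it fails, we construct a controller that is faster along a sequence of accuracies (Theorem 3, Corollary 2).

The bounds are minimax: the hard plant depends on the controller and on $\delta$, and derivatives of the cost beyond the second are not uniformly bounded. Theorem 1 is a routine quantification of the waiting argument in [2], [3]. The main results are Theorems 2 and 3. Their proofs borrow the resisting oracle of [10], a standard logarithmic cutoff, and the approximation of quasi-periodic systems by periodic ones, familiar from spectral theory [15].

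*Notation*: $\|\cdot\|$ is the Euclidean or induced norm, $\mathbb B(a,r)$ is a closed ball, and $\|x\|_{\mathbb T}:=\operatorname{dist}(x,\mathbb Z)$. Smooth means $C^\infty$. We fix $m\ge1$, $\rho\in(0,1)$, $L\ge1$ and $\kappa>1$, and write
$$\lambda:=\ln(1/\rho),\qquad \Lambda:=\ln(1/\delta).$$
The set $\mathcal J_\kappa$ consists of the smooth functions $J:\mathbb R^m\to\mathbb R$ with $I\preceq\nabla^2J\preceq\kappa I$ whose minimizer lies in $\mathbb B(0,1)$. Constants $C$ may change from line to line. They never depend on $\delta$, $\alpha$ or the particular plant.

## 2. Settling time for hybrid boundary layers

Consider a plant with input $u\in\mathbb R^m$ and fast states $(x,\theta,\tau)\in\mathbb R^n\times\mathbb R\times[0,1]$, where $n$ is arbitrary:
$$
\begin{aligned}
(\dot x,\dot\theta,\dot\tau)&=\tfrac1\varepsilon(0,\alpha,1)&&\text{if }\tau\in[0,1],\\
(x^+,\theta^+,\tau^+)&=(f(x,u,\theta),\theta,0)&&\text{if }\tau=1.
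\end{aligned}\tag{1}
$$
The map $f$ may be the return map of a sampled inner loop. The plant reads its input and releases a measurement at each jump. Starting from $\theta=\tau=0$ and numbering the jumps by $t=1,2,\dots$, we have
$$x_t=f(x_{t-1},u_t,\theta_t),\qquad y_t=h(x_t,u_t,\theta_t)\in\mathbb R,\qquad\theta_t=t\alpha.\tag{2}$$
Thus $T$ samples take $\varepsilon T$ units of ordinary time.

**Assumption 1.** The maps $f,h$ are smooth and $1$-periodic in $\theta$, and $\|\partial_xf\|\le\rho$. There are smooth maps $H,J$ such that
$$f(H(u),u,\theta)=H(u),\qquad h(H(u),u,\theta)=J(u)\qquad\text{for all }u,\theta.$$
The maps $\partial_xf$, $\partial_xh$ and $DH$ are bounded by $L$ and are $L$-Lipschitz in all their arguments. Moreover, $\|x_0-H(0)\|\le1$. □

**Assumption 2.** The steady-state cost $J$ belongs to $\mathcal J_\kappa$. Its minimizer is denoted by $u^*$. □

For constant $u$, the function $\rho^{2\tau}\|x-H(u)\|^2$ decays exponentially along flows and does not increase at jumps. The boundary layer manifold is therefore $\{x=H(u)\}$, with the timer and the phase left free, as in the example of [1]. With $u_0:=0$, $\Delta u_t:=u_t-u_{t-1}$ and $e_t:=x_t-H(u_t)$, Assumption 1 gives
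$$\|e_t\|\le\rho\big(\|e_{t-1}\|+L\|\Delta u_t\|\big),\qquad |y_t-J(u_t)|\le L\|e_t\|.\tag{3}$$

**Definition 1 (Settling time).** A controller is any sequence of maps $u_t=\pi_t(y_1,\dots,y_{t-1})$. It may depend on $\delta,\alpha,m,\rho,L,\kappa$. We denote by $T_\alpha(\delta)$ the least $T$ for which some controller achieves $\|u_{T+1}-u^*\|\le\delta$ on every plant satisfying Assumptions 1 and 2. □

No dwell time, continuity, or bound on memory or inputs is imposed. In the corresponding reduced problem, the cost can be evaluated directly.

**Definition 2 (Reduced complexity).** Let $N_\kappa(d)$ be the least $N$ for which there are a tolerance $\nu>0$ and a deterministic algorithm with the following property. For every $\Phi\in\mathcal J_\kappa$ with $\Phi(0)=0$, after $N$ adaptive evaluations of $\Phi$ with arbitrary errors of size at most $\nu$, the algorithm returns a point within $d$ of the minimizer. Set
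$$\gamma(\kappa):=\liminf_{d\to0}\frac{N_\kappa(d)}{\ln(1/d)},\qquad\gamma(\kappa^-):=\sup_{1<\kappa'<\kappa}\gamma(\kappa').\qquad\square$$

The function $\gamma$ is nondecreasing, so $\gamma(\kappa^-)=\gamma(\kappa)$ for all but countably many $\kappa$. We need only the following elementary estimate of its size.

**Lemma 1.** For every $\kappa>1$ there is $c_\kappa>0$, independent of $m$, such that $c_\kappa m\le\gamma(\kappa)\le\kappa(m+1)$. □

*Proof.* See Appendix B.3. ■

### 2.1 Nonresonant boundary layer dynamics

At distance $r$ from $u^*$, the relevant cost differences have size $r^2$, whereas a step causes a transient of size $r$. This suggests holding each input for $\ln(1/r)/\lambda$ samples.

**Theorem 1.** Let $A>\gamma(\kappa)/(2\lambda)$. For all sufficiently small $\delta$ and every $\alpha$, we have $T_\alpha(\delta)\le A\Lambda^2$. The bound is achieved by a waiting controller, which runs a static algorithm, holds each query for a preassigned time, and uses only the last measurement of each hold. □

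*Proof.* See Appendix A. ■

This controller discards nearly all its measurements. The next result shows that, to leading order, nothing is lost unless the phase returns very close to an earlier value during the run. Define the return time
$$Q_\alpha(\eta):=\min\{q\ge1:\|q\alpha\|_{\mathbb T}<\eta\}.$$

**Theorem 2.** Let $0<A<\gamma(\kappa^-)/(2\lambda)$. There is $s>0$ such that, for all sufficiently small $\delta$ and every $\alpha$,
$$T_\alpha(\delta)\ge\min\{A\Lambda^2,\ Q_\alpha(\delta^s)\}.$$
The bound holds even if the plant is known to have the form (5) of Section 3, with $n=m+1$. □

*Proof.* See Appendix B. ■

To compare the two terms, define
$$\beta(\alpha):=\limsup_{q\to\infty}\frac{\ln(1/\|q\alpha\|_{\mathbb T})}{\sqrt q},$$
with $\beta(\alpha)=\infty$ for rational $\alpha$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $\|q\alpha\|_{\mathbb T}\ge q^{-2}$ for all large $q$, and hence $\beta(\alpha)=0$.

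**Corollary 1.** For every irrational $\alpha$,
$$0<\frac{\gamma(\kappa^-)}{2\lambda}\le\limsup_{\delta\to0}\frac{T_\alpha(\delta)}{\Lambda^2}\le\frac{\gamma(\kappa)}{2\lambda}.$$
If $\beta(\alpha)=0$, the same bounds hold for the lower limit. If in addition $\gamma(\kappa^-)=\gamma(\kappa)$, then
$$T_\alpha(\delta)=\Big(\frac{\gamma(\kappa)}{2\lambda}+o(1)\Big)\ln^2\frac1\delta.\qquad\square$$

*Proof.* Positivity follows from Lemma 1, and the upper bound from Theorem 1. Take $A,s$ as in Theorem 2.

The continued fraction denominators $q_k\to\infty$ of an irrational $\alpha$ satisfy $\|q\alpha\|_{\mathbb T}>1/(2q_k)$ for $1\le q<q_k$ [16]. Define $\delta_k$ by $\delta_k^s=1/(2q_k)$. Then $Q_\alpha(\delta_k^s)\ge q_k$, which exceeds $A\ln^2(1/\delta_k)$ for large $k$. Hence the upper limit is at least $A$.

Now suppose that $\beta(\alpha)<B<\infty$. As $\delta\to0$, the integer $q=Q_\alpha(\delta^s)$ tends to infinity, so eventually $e^{-B\sqrt q}\le\|q\alpha\|_{\mathbb T}<\delta^s$. Thus $q>(s\Lambda/B)^2$, and
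$$\liminf_{\delta\to0}T_\alpha(\delta)/\Lambda^2\ge\min\{A,\ s^2/B^2\}.\tag{4}$$
If $\beta(\alpha)=0$, let $B\to0$. Finally, let $A$ increase to $\gamma(\kappa^-)/(2\lambda)$. ■

A bound $\|u_t-u^*\|\le Ce^{-ct}$ with $c>0$, valid for all plants, would give $T_\alpha(\delta)=O(\Lambda)$. Corollary 1 excludes this for every irrational $\alpha$.

### 2.2 Resonant boundary layer dynamics

The settling time is not always the number of queries multiplied by the waiting time of Theorem 1. If the phase nearly repeats, transients measured earlier can be subtracted from later measurements.

**Theorem 3.** There are $C,\delta_0>0$, depending only on $m,\rho,L,\kappa$, such that for all $\delta<\delta_0$, all $\alpha$ and all integers $q\ge1$ with $\|q\alpha\|_{\mathbb T}\le\delta^3$,
$$T_\alpha(\delta)\le C\big(\Lambda^{3/2}+q^{1/3}\Lambda^{4/3}\big).\qquad\square$$

*Proof.* See Appendix C. ■

In particular, $T_\alpha(\delta)=O(\Lambda^{3/2})$ for each rational $\alpha$. The case $\alpha=0$ covers plants with no rotating state. We do not claim that these exponents are optimal. What we use is that the bound is $o(\Lambda^2)$ whenever $q=o(\Lambda^2)$, which matches the threshold in Theorem 2.

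**Corollary 2.** For every $\kappa>1$, we have $T_\alpha(\delta)=\Theta(\ln^2(1/\delta))$ as $\delta\to0$ if and only if $\beta(\alpha)<\infty$. □

*Proof.* Sufficiency follows from (4) and Theorem 1. Rational $\alpha$ was treated above. Let $\alpha$ be irrational with $\beta(\alpha)=\infty$. Choose integers $q$ along which $\ln(1/\|q\alpha\|_{\mathbb T})/\sqrt q\to\infty$, and put $\delta=\|q\alpha\|_{\mathbb T}^{1/3}$. Then $\delta\to0$ and $q/\Lambda^2\to0$. By Theorem 3, $T_\alpha(\delta)/\Lambda^2\to0$ along this sequence. ■

## 3. Illustrative example

### 3.1 A spinning vehicle with sensor memory

In the example of [1], a unicycle with inner sampling period $\varepsilon\sigma$ follows a heading that rotates at speed $\omega_{\rm r}/\varepsilon$. The rotation number is $\alpha=\omega_{\rm r}\sigma/(2\pi)$, independently of $\varepsilon$.

We keep the timer and the heading, and idealize the tracking loop so that the position $v$ reaches its reference in one sample. We add a scalar sensor mode $z$, which is excited by motion and has heading-dependent gains:
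$$
v_t=u_t,\qquad z_t=\rho_0z_{t-1}+\langle b(\theta_t),u_t-v_{t-1}\rangle,\qquad y_t=J(u_t)+c(\theta_t)z_t.\tag{5}
$$
Here $0<\rho_0<\rho$ and $(v_0,z_0)=(0,1)$. The gains $b:\mathbb R\to\mathbb R^m$ and $c:\mathbb R\to\mathbb R$ are smooth and $1$-periodic. We have $H(u)=(u,0)$ and $\|\partial_xf\|^2=\rho_0^2+\|b\|^2$. Hence Assumption 1 holds whenever $b$ and $c$ are small enough in $C^1$.

In the proof of Theorem 2, only $J,b,c$ are hidden from the controller, and $b,c$ tend to zero in $C^1$ as $\delta\to0$. A small change, given in Remark 1, makes them tend to zero in $C^k$ for any prescribed $k$.

### 3.2 Choice of the rotation number

For $\alpha=\sqrt2-1$ we have $\beta(\alpha)=0$. For fixed $\kappa$ and $\delta\to0$, the optimal number of samples then has order $m\Lambda^2/\lambda$. For $\alpha=2/5$, it is $O(\Lambda^{3/2})$.

To see the threshold, fix $\zeta>0$ and let the $(k+1)$-st partial quotient of $\alpha$ be $\lceil\exp(q_k^\zeta)\rceil$. Then $\ln(1/\|q_k\alpha\|_{\mathbb T})\sim q_k^\zeta$. Thus $\beta(\alpha)$ equals $0$, $1$ or $\infty$ when $\zeta<\frac12$, $\zeta=\frac12$ or $\zeta>\frac12$, respectively. The waiting controller has the optimal order exactly when $\zeta\le\frac12$.

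## 4. Conclusion

For contracting plants with a timer and a typical rotating reference, and for all but countably many condition numbers, waiting for the boundary layer manifold is asymptotically minimax optimal among deterministic controllers. For every condition number, an improvement in order is possible, at least along a sequence of accuracies, exactly when $\beta(\alpha)=\infty$. We have not treated randomized controllers or measurement noise, and we do not know whether the exceptional set of condition numbers is empty.

## Appendix A. Proof of Theorem 1

**Lemma 2 (One round).** Let $d\in(0,1)$. There are $\nu\in(0,1]$, $D\ge1$ and a procedure with the following property. Given $a,r$ with $\|a-u^*\|\le r$, it makes $N_\kappa(d)+1$ evaluations of $J$ in $\mathbb B(a,Dr)$, each with error at most $\nu r^2$, and returns $a'$ with $\|a'-u^*\|\le dr$. □

*Proof.* Take an algorithm from Definition 2, with tolerance $\nu_0\le1$, and set $\nu=\nu_0/4$. Evaluate $J(a)$, and run the algorithm on
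$$\Phi(w)=\big(J(a+rw)-J(a)\big)/r^2\in\mathcal J_\kappa,$$
rounding each answer to the nearest multiple of $\nu_0$. The error in each answer is at most $2\nu+\nu_0/2=\nu_0$.

Since $|\Phi(w)|\le\kappa(\|w\|+\|w\|^2/2)$, each query has finitely many possible rounded answers. By induction, only finitely many queries $w$ can ever occur. Let $D\ge1$ bound their norms. ■

Choose $d$ such that $N:=N_\kappa(d)$ satisfies $(N+1)/\ln(1/d)<2\lambda A$. Starting from $a=0$, run rounds $k=0,\dots,K-1$ with radii $r_k=d^k$, where $K=\lceil\Lambda/\ln(1/d)\rceil$. Hold every query of round $k$ for $\ell_k$ samples. We choose $\ell_k$ so that $\|e_t\|\le\nu r_k^2/L$ at the end of each hold. By (3), this gives the accuracy required in Lemma 2.

By induction, $\|e_t\|\le r_k/d$ just before each hold in round $k$, and both the old and the new input lie within $(D+1)r_k/d$ of $u^*$. By (3), the hold ends with $\|e_t\|\le C\rho^{\ell_k}r_k$, where $C$ is independent of $k$. We can therefore take $\ell_k=k\ln(1/d)/\lambda+O(1)$.

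The final estimate has error at most $d^K\le\delta$. The number of samples is
$$(N+1)\sum_{k<K}\ell_k=\frac{N+1}{\ln(1/d)}\cdot\frac{\Lambda^2}{2\lambda}+O(\Lambda),$$
which is at most $A\Lambda^2$ for small $\delta$. ■

## Appendix B. Proofs of Lemma 1 and Theorem 2

We first construct measurements that reveal only one new value of the cost in each long window of time. We then construct a plant of the form (5) that produces them. Throughout, $1<\kappa'<\kappa$.

### B.1 Analysis of the reduced problem

Let $N\ge1$ and $0<d\le\frac12$. Call $(N,d)$ *elusive* if the following holds for every deterministic strategy that makes $N$ adaptive queries, and for every $\nu>0$. There are $\Phi\in\mathcal J_{\kappa'}$ with $\Phi(0)=0$, and answers within $\nu$ of the values of $\Phi$, for which every query is farther than $d$ from the minimizer of $\Phi$.

**Lemma 3.** The pair $(m,\frac12)$ is elusive. So is every pair $(N,d)$ with $d\le\frac12$ and $1\le N<N_{\kappa'}(2\sqrt\kappa\,d)$. □

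*Proof.* For the first claim, answer the queries $w_1,\dots,w_{m-1}$ by $\|w_i\|^2/2$. Once $w_m$ is known, choose a unit vector $\xi$ orthogonal to $w_1,\dots,w_{m-1}$ with $\langle\xi,w_m\rangle\le0$. The function $\Phi(w)=\|w\|^2/2-\langle\xi,w\rangle$ agrees with the answers given. Its minimizer $\xi$ is at distance at least $1$ from all $m$ queries.

Suppose that the second claim fails. Then, for some strategy and some $\nu$, one of the queries is always within $d$ of the minimizer $w^*$. We may decrease $\nu$ so that $\nu\le d^2/2$. The query $\hat w$ with the smallest answer satisfies
$$\tfrac12\|\hat w-w^*\|^2\le\Phi(\hat w)-\Phi(w^*)\le\tfrac12\kappa d^2+2\nu\le2\kappa d^2.$$
Returning $\hat w$ shows that $N_{\kappa'}(2\sqrt\kappa\,d)\le N$, a contradiction. ■

### B.2 Construction of the cost

**Lemma 4.** There is $R\ge4$, depending only on $\kappa$ and $\kappa'$, with the following property. Let $(N,d)$ be elusive, $0<r_0\le\frac12$, $r_k=r_0(d/R)^k$ and $\nu>0$. Divide an initial interval of time into consecutive blocks $k=0,\dots,K$, where block $k$ consists of $N$ windows of $\ell_k\ge1$ samples each.

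For every controller, there are $J\in\mathcal J_\kappa$ and numbers $y_t$ such that the inputs generated from these numbers satisfy:

(a) if $t$ lies in a window of block $k$ whose first sample is $\bar t$, then
$$|y_t-J(u_t)|\le\nu+6\kappa R\,r_k\|u_t-u_{\bar t}\|;$$

(b) if $\bar t$ is the first sample of a window of block $K$, then $\|u_{\bar t}-u^*\|>dr_K$. □

*Proof.* Put $\mu=\sqrt{\kappa/\kappa'}>1$ and $\zeta=(\mu-1)/(5\kappa)<1$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
$$\chi(w)=\chi_0\Big(\frac{\ln(\|w\|/2)}{\ln(R/2)}\Big),\qquad\chi(0)=1.$$
Then $\chi=1$ for $\|w\|\le2$ and $\chi=0$ for $\|w\|\ge R$. For $R$ large enough, independently of $m$,
$$\|\nabla\chi(w)\|\le\zeta/\|w\|,\qquad\|\nabla^2\chi(w)\|\le\zeta/\|w\|^2.$$

*Step 1: inserting a cost at a smaller scale.* We construct smooth functions $G_k$, with minimizers $a_k$, such that
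$$I\preceq\nabla^2G_k\preceq\kappa I\ \text{ on }\mathbb R^m,\qquad\mu I\preceq\nabla^2G_k\preceq\tfrac\kappa\mu I\ \text{ on }\mathbb B_k:=\mathbb B(a_k,Rr_k).\tag{6}$$
Start from $G_0(u)=\mu\|u\|^2/2$. Given $G_k$ and any $\Phi\in\mathcal J_{\kappa'}$ with $\Phi(0)=0$, write $w=(u-a_k)/r_k$ and set
$$E(w)=\mu\Phi(w)-\frac{G_k(u)-G_k(a_k)}{r_k^2},\qquad G_{k+1}(u)=G_k(u)+r_k^2\chi(w)E(w).\tag{7}$$
We have $E(0)=0$, $\|\nabla E(0)\|\le\kappa$ and $\|\nabla^2E\|\le\kappa$. Hence $\|\nabla E(w)\|\le\kappa(1+\|w\|)$ everywhere, and $|E(w)|\le\kappa\|w\|^2$ for $\|w\|\ge2$. Moreover,
$$\nabla^2G_{k+1}=(1-\chi)\nabla^2G_k+\chi\mu\nabla^2\Phi+\big[\nabla\chi\nabla E^\top+\nabla E\nabla\chi^\top+E\nabla^2\chi\big].$$
On $\mathbb B_k$, the first two terms sum to a matrix between $\mu I$ and $(\kappa/\mu)I$. The bracket vanishes for $\|w\|\le2$, and elsewhere its norm is at most
$$5\kappa\zeta=\mu-1\le\kappa-\kappa/\mu.$$
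Outside $\mathbb B_k$, the function is unchanged. This proves the first part of (6) for $k+1$.

On $\mathbb B(a_k,2r_k)$, we have $G_{k+1}=G_k(a_k)+\mu r_k^2\Phi(w)$. Thus $a_{k+1}=a_k+r_k\arg\min\Phi$. Since $Rr_{k+1}=dr_k$,
$$\mathbb B_{k+1}\subset\mathbb B(a_k,2r_k)\subset\mathbb B_k,$$
and the second part of (6) follows. The bounds on $E$ also give
$$\|\nabla(G_{k+1}-G_k)\|\le r_k\big(\kappa(1+R)+\zeta\kappa R\big)\le3\kappa Rr_k.\tag{8}$$

*Step 2: choosing the inserted cost.* Suppose that $G_k$ and the measurements before block $k$ have been fixed. The controller defines a query strategy as follows. At the first sample $\bar t$ of each window, query $w=(u_{\bar t}-a_k)/r_k$. On receiving the answer $Y$, give the controller the measurements
$$y_t=G_k(u_t)+\chi(w)\big[\mu r_k^2Y+G_k(a_k)-G_k(u_{\bar t})\big]\tag{9}$$
throughout that window. These determine the first input of the next window, and hence the next query.

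This is a deterministic strategy with $N$ queries. Apply elusiveness with tolerance $\nu/\mu$. Use the resulting answers in (9), and the resulting $\Phi$ in (7). Then, in every window of block $k$,
$$u_{\bar t}\notin\mathbb B_{k+1},\qquad\big|y_t-G_k(u_t)-(G_{k+1}-G_k)(u_{\bar t})\big|\le\nu.\tag{10}$$

*Step 3: the final cost.* Let $J=G_{K+1}$. Its minimizer $u^*=a_{K+1}$ has norm at most $\sum_kr_k\le1$, so $J\in\mathcal J_\kappa$. Claim (b) is the first part of (10) for $k=K$.

All modifications after block $k$ are supported in $\mathbb B_{k+1}$. Therefore $J(u_{\bar t})=G_{k+1}(u_{\bar t})$ for each window of block $k$. With $\varphi=J-G_k$, inequality (10) gives
$$|y_t-J(u_t)|\le\nu+|\varphi(u_t)-\varphi(u_{\bar t})|.$$
By (8), $\varphi$ has Lipschitz constant at most $\sum_{j\ge k}3\kappa Rr_j\le6\kappa Rr_k$. This proves (a). ■

### B.3 Proof of Lemma 1

Gradient descent from $0$ with step $1/\kappa$ reaches accuracy $d/2$ in $\lceil\kappa\ln(2/d)\rceil$ iterations. Forward differences with increment $\sqrt\nu$ use $m+1$ evaluations and give the gradient with error at most $\sqrt{m\nu}(\kappa/2+2)$. The exact iteration is a contraction, so for small $\nu$ the inexact one reaches accuracy $d$. Hence $\gamma(\kappa)\le\kappa(m+1)$.

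For the lower bound, take an algorithm with $N_*=N_\kappa(d_*)$ queries and tolerance $\nu_0$. Regard it as a controller that first queries $0$, subtracts $y_1$ from all later answers, and repeats its output once it has finished. Apply Lemma 4 with $\kappa'=\sqrt\kappa$, the pair $(m,\frac12)$, and
$$r_0=\tfrac12,\qquad\ell_k=1,\qquad\nu=\nu_0/2,\qquad K=\lceil(N_*+2)/m\rceil.$$
By (a), the algorithm receives admissible answers for $J-J(0)$. The last input is its output, so (b) gives $d_*>\frac14(2R)^{-K}$. Letting $d_*\to0$, we obtain $\gamma(\kappa)\ge m/\ln(2R)$. ■

### B.4 Construction of the plant

We now prove Theorem 2.

*Choice of parameters.* Choose $\kappa'<\kappa$ and $\rho_0<\rho$ such that $\gamma(\kappa')/(2\lambda_0)>A$, where $\lambda_0=\ln(1/\rho_0)$. Take $R$ from Lemma 4. For small $d$, put
$$N=N_{\kappa'}(2\sqrt\kappa\,d)-1,\qquad\omega=\ln(R/d).$$
By Lemmas 1 and 3, the pair $(N,d)$ is elusive. Also, $\liminf_{d\to0}N/\omega=\gamma(\kappa')$. We can therefore fix $d$ and $s\in(0,\frac16)$ such that
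$$\frac N\omega\cdot\frac{(1-6s)^2}{2\lambda_0}>A.$$
For small $\delta$, set
$$\eta=\delta^{2s},\qquad r_k=\eta^3e^{-k\omega},\qquad\ell_k=\Big\lfloor\frac{\ln(\eta^2/r_k)}{\lambda_0}\Big\rfloor=\Big\lfloor\frac{2s\Lambda+k\omega}{\lambda_0}\Big\rfloor\ge1.$$
Let $K$ be the largest integer with $dr_K\ge\delta$. Then $K=(1-6s)\Lambda/\omega+O(1)$, and for small $\delta$,
$$N\sum_{k<K}\ell_k\ge\frac N\omega\cdot\frac{(1-6s)^2\Lambda^2}{2\lambda_0}-O(\Lambda)>A\Lambda^2.\tag{11}$$

*Measurements that defeat the controller.* Fix a controller and an integer $T<\min\{A\Lambda^2,Q_\alpha(\delta^s)\}$. Modify the controller so that $u_t=u_{T+1}$ for all $t>T$. Apply Lemma 4 with $\nu=\eta\rho_0^T$. By (11), block $K$ begins after time $T$, so (b) yields
$$\|u_{T+1}-u^*\|>\delta.\tag{12}$$
It remains to produce $y_1,\dots,y_T$ by an admissible plant with cost $J$.

*Gains along the trajectory.* For $1\le t\le T$, set $b_t=\eta\,\Delta u_t/\|\Delta u_t\|$, with $b_t=0$ if $\Delta u_t=0$. With these gains, the sensor state in (5) is
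$$z_t=\rho_0^t+\eta\sum_{j=1}^t\rho_0^{t-j}\|\Delta u_j\|.$$
Thus $z_t\ge\rho_0^T$. If $t$ lies in a window of block $k$ that starts at $\bar t$, the triangle inequality also gives
$$z_t\ge\eta\rho_0^{\ell_k}\|u_t-u_{\bar t}\|.$$
Define $c_t=(y_t-J(u_t))/z_t$. By (a) and the bound $r_k\rho_0^{-\ell_k}\le\eta^2$,
$$|c_t|\le\eta+6\kappa R\,r_k\rho_0^{-\ell_k}/\eta\le(1+6\kappa R)\eta.$$

*Gains as functions of the phase.* Since $T<Q_\alpha(\delta^s)$, the points $\theta_t+j$, for $1\le t\le T$ and $j\in\mathbb Z$, are pairwise at least $\delta^s$ apart. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and define
$$(b,c)(\theta)=\sum_{t=1}^T\sum_{j\in\mathbb Z}(b_t,c_t)\,\psi\Big(\frac{\theta-\theta_t-j}{\delta^s}\Big).\tag{13}$$
The summands have disjoint supports. Hence $b,c$ are smooth and $1$-periodic, take the values $b_t,c_t$ at $\theta_t$, and have $C^1$ norms at most $C\eta\delta^{-s}=C\delta^s$. For small $\delta$, the plant (5) therefore satisfies Assumptions 1 and 2.

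By induction on $t$, its closed loop with the controller produces exactly $y_1,\dots,y_T$, and hence the input $u_{T+1}$ in (12). No controller succeeds with $T$ samples, which proves the theorem. ■

**Remark 1.** Fix $k\ge1$. If $T<Q_\alpha(\delta^{s/k})$, the bumps in (13) can have width $\delta^{s/k}$, and then $b,c$ have $C^k$ norms $O(\delta^s)$. Thus Theorem 2, with a smaller $s$, and both corollaries remain valid if any fixed number of phase derivatives of $\partial_xf$ and $\partial_xh$ are required to be bounded by $L$. □

## Appendix C. Proof of Theorem 3

For $q>\Lambda^2$, the claim follows from Theorem 1. Assume that $q\le\Lambda^2$ and that $\delta$ is small. The constants below do not depend on $q$. The controller alternates between measuring the linearized transients and subtracting them during a search.

### C.1 Analysis of the transients

For $a\in\mathbb R^m$, let $F_t$ and $P_t$ be the values of $\partial_xf$ and $\partial_xh$ at $(H(a),a,\theta_t)$. For $t\ge j$, define the row vector
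$$\Gamma_a(t,j)=-P_tF_tF_{t-1}\cdots F_j\,DH(a).$$
Its norm is at most $L^2\rho^{t-j}$.

**Lemma 5.** Suppose that $\|e_{t_0}\|\le r$ and that $\|u_j-a\|\le r$ for $t_0\le j\le t$, where $t>t_0$. Then
$$\Big|y_t-J(u_t)-\sum_{j=t_0+1}^t\Gamma_a(t,j)\Delta u_j\Big|\le L\|e_{t_0}\|+Cr\sum_{j=t_0+1}^t\rho^{(t-j)/2}\|\Delta u_j\|.\tag{14}$$
Moreover, for all $t\ge j$ and every integer $i$,
$$\|\Gamma_a(t+i,j+i)-\Gamma_a(t,j)\|\le C\|i\alpha\|_{\mathbb T}.\tag{15}$$
□

*Proof.* The fundamental theorem of calculus gives the exact identities
$$e_j=\bar F_j(e_{j-1}-\bar H_j\Delta u_j),\qquad y_j-J(u_j)=\bar P_je_j.$$
Here $\bar F_j$ averages $\partial_xf(\cdot,u_j,\theta_j)$ over the segment $[H(u_j),x_{j-1}]$. Likewise, $\bar P_j$ averages $\partial_xh(\cdot,u_j,\theta_j)$ over $[H(u_j),x_j]$, and $\bar H_j$ averages $DH$ over $[u_{j-1},u_j]$.

By (3), $\|e_j\|\le Cr$ throughout the interval. These averages are therefore within $Cr$ of $F_j$, $P_j$ and $DH(a)$, respectively.

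Unrolling the recursion, the initial error contributes at most $L\|e_{t_0}\|$, and the coefficient of $\Delta u_j$ is $-\bar P_t\bar F_t\cdots\bar F_j\bar H_j$. Replace its factors one at a time. Since all $F_i$ and $\bar F_i$ have norm at most $\rho$, this coefficient differs from $\Gamma_a(t,j)$ by at most
$$Cr(t-j+3)\rho^{t-j}\le Cr\rho^{(t-j)/2}.$$
This proves (14). Shifting time by $i$ changes each factor of $\Gamma_a$ by at most $L\|i\alpha\|_{\mathbb T}$, so the same argument proves (15). ■

### C.2 The schedule

Set
$$W=\big\lceil\Lambda^{1/2}+(q\Lambda)^{1/3}\big\rceil\le3\Lambda,\qquad M=\lceil6\Lambda/\lambda\rceil,\qquad\bar q=q\lceil W/q\rceil.$$
Let $p\ge1$ be the power of two with $W\le\bar q/p<2W$. Then $p\le1+q/W$. Call the times $\sigma_i=\lfloor i\bar q/p\rfloor$ *slots*. Consecutive slots are between $W$ and $2W$ apart. Slots whose indices agree modulo $p$ differ by a multiple of $q$.

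Take $\nu,D$ from Lemma 2 with $d=\frac12$. The controller works in epochs. An epoch starts from $a,r$ with $\|a-u^*\|\le r$ and $\delta<r\le1$. Initially, $a=0$ and $r=1$. Each epoch has two parts.

*Calibration.* Let $g$ be the least odd integer with $gW\ge2M+1$. Perform $mp$ experiments, one at every $g$-th slot. In an experiment at slot $j$, hold $a$ for the preceding $M$ samples, and apply $a+\delta^3\xi$ at times $j,\dots,j+M$. Here $\xi$ is a coordinate vector, and each coordinate vector is used for $p$ consecutive experiments. Between experiments, apply $a$. Since $g$ is coprime to $p$, each coordinate vector is tested at every residue of the slot index modulo $p$.

*Search.* Hold $a$ for at least $M$ samples, until a slot is reached. Then run $W$ rounds of Lemma 2, stopping earlier if the radius falls to $\delta$ or below. Apply each query at a slot and hold it for $g_0$ slot intervals. The constant $g_0$ and the answer given to each query are specified below.

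An epoch takes at most $C\big((1+q/W)\Lambda+W^2\big)$ samples, and there are at most $C\Lambda/W$ epochs. Since $W^2\ge\Lambda$ and $W^3\ge q\Lambda$, the total number of samples is at most
$$C\Big(\frac{\Lambda^2}W+\frac{q\Lambda^2}{W^2}+\Lambda W\Big)\le C\Lambda W\le C\Lambda^2.\tag{16}$$
This count does not depend on the measurements.

### C.3 Complete error analysis

We show by induction over the queries that every answer has the accuracy required in Lemma 2. As long as this holds, all inputs lie in a fixed ball. By (3), $\|e_t\|\le C$, and holding any input for $M$ samples reduces this to $C\delta^6$.

For an experiment at slot $j$, apply (14) with $t_0=j-1$ and radius $\delta^3$. This gives
$$y_t-J(a+\delta^3\xi)=\delta^3\Gamma_a(t,j)\xi+O(\delta^6),\qquad j\le t\le j+M.$$
At $t=j+M$, the right side is $O(\delta^6)$. Hence $(y_t-y_{j+M})/\delta^3$ estimates $\Gamma_a(t,j)\xi$ with error $O(\delta^3)$. For $t>j+M$, the estimate zero has at least this accuracy.

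Transfer these estimates to all slots with the same index modulo $p$. By (16), the shifts involved are multiples of $q$ of size at most $C\Lambda^2$. Using (15) and $\|q\alpha\|_{\mathbb T}\le\delta^3$, we obtain estimates $\hat\Gamma$ with
$$\|\hat\Gamma(t,j)-\Gamma_a(t,j)\|\le C\Lambda^2\delta^3\tag{17}$$
for every slot $j$ of the epoch and all $t\ge j$.

Let $t_0+1$ be the time of the first query of the search. At the last sample $t$ of each hold, give the procedure of Lemma 2 the answer
$$\hat y_t=y_t-\sum_{\substack{t_0<j\le t\\ j\text{ a slot}}}\hat\Gamma(t,j)\Delta u_j.$$
All queries so far in this search lie within $(D+2)r$ of $a$, and $\|e_{t_0}\|\le C\delta^6\le r$. Every input change in the search occurred at a slot $j$ with $t-j\ge g_0W-1$. Therefore (14), (16) and (17) give
$$|\hat y_t-J(u_t)|\le C_1r^2\rho^{g_0W/2}+C\Lambda^4\delta^3,$$
where $C_1$ does not depend on $g_0$.

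Fix $g_0$ so large that $C_1\rho^{g_0W/2}\le\frac\nu2\,4^{-W}$ for all $W\ge1$. Then take $\delta$ so small that $C\Lambda^4\delta^3\le\frac\nu2\delta^2$. The radius $r'$ of the current round satisfies $r'\ge\max\{2^{-W}r,\delta\}$. Hence the error is at most $\nu r'^2$, which completes the induction.

The last round returns a point within $\delta$ of $u^*$. By (16), the number of samples is at most
$$C\Lambda W\le C\big(\Lambda^{3/2}+q^{1/3}\Lambda^{4/3}\big).\qquad\blacksquare$$
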